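\documentclass{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\eps{\varepsilon}
\def\Lim{\mathord{\text{\pounds}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{examples}[theorem]{Examples}
\newtheorem{convention}[theorem]{Convention}

\begin{document}
\title{On the inversion of flexible functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Inverse and Implicit Function Theorems are proved for flexible functions which have an internal representative and an invertible neutrix-derivative at every point. The neutrix is arbitrary, and neither an ordinary derivative nor continuity of the neutrix-derivative is required. We determine the neutrices for which the inverse is automatically Lipschitz. For the neutrix of infinitesimals we recover \v{C}ernavskii's theorem on everywhere differentiable maps, and for the neutrix of limited numbers we obtain a criterion for quasi-isometries of $\R^n$.
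\end{abstract}

\section{Introduction}

The Implicit Function Theorem reduces an optimization problem with constraints to a problem without them. Tran and Van den Berg \cite{TB} use it to obtain Lagrange multipliers for an imprecise objective function. They model imprecisions by \emph{neutrices}, the convex subgroups of the nonstandard real line, and introduce the \emph{$M$-derivative}, a limit of difference quotients in which the increment approaches a neutrix $M$ from the outside. This derivative does not see what happens at distances within $M$. Their Implicit Function Theorem \cite[Th.~8.1]{TB}, which concerns one equation in two variables, nevertheless assumes an ordinary derivative, together with an imprecise continuity of that derivative. In this article we ask whether the $M$-derivative is sufficient by itself: \emph{if it is invertible at every point, is the function invertible up to $M$?}

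The Main Theorem (Theorem \ref{main}) gives an affirmative answer, in every standard dimension and for every neutrix other than $\{0\}$ and $\R$. The function must have an internal representative, and the derivative and its inverse are supposed to be limited. If the function is defined on all of $\R^n$, the inverse is global. The nature of the neutrix matters only for the regularity of the inverse: it is always Lipschitz modulo $M$ if and only if $M$ is not an intersection of intervals indexed by the standard integers. The corresponding Implicit Function Theorem is Theorem \ref{implicit}.

The closest earlier result is classical. An everywhere differentiable map with everywhere invertible derivative is a local homeomorphism. This follows from the work of \v{C}ernavskii \cite{Cer} and V\"ais\"al\"a \cite{Vai} on discrete open mappings; a direct proof is due to Saint Raymond \cite{SR}, see also \cite{Tao}. It corresponds to the case where $M$ is the neutrix $\oslash$ of infinitesimals. The nonstandard inverse function theorems known to us \cite{AT,Beh,McG}, and those for generalized smooth functions \cite{GK}, rest on some form of uniform differentiability, which is not available here.

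For the neutrix $\Lim$ of limited numbers the derivative describes behaviour at infinity, and we obtain a classical statement which appears to be new (Corollary \ref{qi}). \emph{A Lipschitz map of $\R^n$ into itself is a quasi-isometry if and only if all limits of its translates are proper with non-zero degree, and its own degree is $\pm1$.} For cocycles of $\Z^n$-actions, uniform properness and linear growth were studied in \cite{FKMS}, and invertibility in \cite{KMS,MM}. In our criterion each limit map is only supposed to be proper separately. In this respect it resembles the theorem of Lindner and Seidel \cite{LS} on limits of translates of linear operators.

As in the classical case, the difficulty is to show that the orientation does not change (Theorem \ref{sign}). From the classical proofs we take the use of the degree, and the idea of passing to a part of the exceptional set on which the map is injective. Those proofs rely on local compactness and on arguments of Baire type. For a general neutrix the quotient $\R^n/M^n$ is neither locally compact nor metrizable. We use instead a descent by internal recursion (Lemma \ref{descent}), and a separation lemma which needs injectivity only up to a given error (Lemma \ref{separation}).

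Section \ref{prelim} contains the definitions and these two lemmas. In Section \ref{secindex} we attach an index to an external point, and in Section \ref{secsign} we show that its sign is constant. Section \ref{secinv} characterizes local invertibility in terms of the index, and Section \ref{seclip} deals with Lipschitz estimates. The Main Theorem and its consequences are proved in Section \ref{secmain}.

We work in Nelson's $IST$ \cite{Nel}, so classical theorems apply to all internal objects, and a finite set may have an unlimited number of elements. For neutrices and external numbers we refer to \cite{DB}.

\section{Preliminaries}\label{prelim}

\subsection{Neutrices, permanence and descent}

A \emph{neutrix} is a convex additive subgroup of $\R$, and an \emph{external number} is a coset of a neutrix. The class of external numbers is denoted by $\E$. If $M$ is a neutrix and $r\geq0$, then either $r\in M$ or $r$ exceeds all elements of $M$. In the second case we write $r>M$, and then also $r/k>M$ for every limited $k\geq1$.

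\begin{convention}
The letters $M,N$ denote neutrices different from $\{0\}$ and $\R$. Dimensions are standard. We use the maximum norm $|\cdot|$, so the closed ball $B(x,r)$ is a cube; its boundary is $S(x,r)$. For $x\in\R^n$ we write $x+M$ for the \emph{external point} $\{u: |u-x|\in M\}$. The letter $X$ denotes an internal subset of $\R^n$, and $X^\circ$ is its \emph{$M$-interior}, the set of $x$ such that $B(x,r)\subseteq X$ for some $r>M$. Note that then $B(x,r/2)\subseteq X^\circ$.
\end{convention}

The following forms of the Cauchy Principle \cite{vdB} will be used constantly.

\begin{lemma}\label{perm}
\begin{enumerate}[(a)]
\item Let $T\subseteq[0,\infty)$ be internal and non-empty. If $T\subseteq M$, then $\sup T\in M$. If $T\cap M=\emptyset$, then $\inf T>M$.
\item An internal property which holds for all positive $r\in M$ holds on $(0,\delta]$ for some $\delta>M$.
\item Let $Y$ be an internal set and $P(y,r)$ an internal property. If every $y\in Y$ satisfies $P(y,r)$ for some $r>M$, there exists $\rho>M$ such that every $y\in Y$ satisfies $P(y,r)$ for some $r\geq\rho$.
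\end{enumerate}
\end{lemma}
\begin{proof}
(a) In the first case $T$ is bounded and has an element at least $\frac12\sup T$. In the second case it has an element smaller than $\inf T+m$, where $m$ is any positive element of $M$. (b) Apply (a) to the set of positive $r$ for which the property fails, if there are any. (c) Fix $c>M$, apply (a) to the numbers $\min(c,\sup\{r:P(y,r)\})$, and let $\rho$ be half their infimum.
\end{proof}

The next lemma takes the place of Baire's theorem.

\begin{lemma}[Descent]\label{descent}
Let $\mathcal S$ be an internal set, with an internal relation $\to$ and an internal function $\rho:\mathcal S\to(0,\infty)$. Call $s\in\mathcal S$ \emph{large} if $\rho(s)>M$. Assume that $s_0$ is large, and that for every large $s$ there is a large $t$ with $s\to t$ and $\rho(t)\leq\rho(s)/2$. Then there is an internal finite chain $s_0\to\cdots\to s_J$ with the following property: for every $\delta>M$ there exists $j\leq J-2$ such that $\rho(s_j)<\delta$ and $s_j,s_{j+1},s_{j+2}$ are large.
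\end{lemma}
\begin{proof}
Fix a positive $m\in M$. Given $s_j$, let $T_j$ be the set of $t$ with $s_j\to t$ and $\rho(t)\leq\rho(s_j)/2$. We stop if $\rho(s_j)\leq m$ or $T_j=\emptyset$. Otherwise we choose $s_{j+1}\in T_j$ with $\rho(s_{j+1})\geq\frac12\sup\rho(T_j)$. This recursion is internal, and it stops. If $s_j$ is large, then $T_j$ has a large element, so $s_{j+1}$ exists and is large. Given $\delta>M$, let $i$ be the last index with $\rho(s_i)\geq\min(\delta,\rho(s_0))$. Then $s_i$ is large, and we take $j=i+1$.
\end{proof}

\subsection{Flexible functions and neutrix-derivatives}

A \emph{flexible function} is a definable mapping $F:X\to\E^k$, whose values we regard as subsets of $\R^k$. A \emph{representative} of $F$ is a function $f$ with $f(x)\in F(x)$ for all $x\in X$. An inequality involving values of $F$ is meant to hold for all their elements.

\begin{definition}\label{defder}
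A matrix $A$ with limited entries is an \emph{$M$-derivative} of $F$ at $a\in X^\circ$ if for every standard $\eps>0$ there exists $\delta>M$ such that
\begin{equation}\label{der}
M<|h|<\delta\ \Rightarrow\ |F(a+h)-F(a)-Ah|<\eps|h|.
\end{equation}
It is \emph{regular} if $A$ is invertible and $A^{-1}$ also has limited entries.
\end{definition}

The matrix $A$ is determined up to infinitesimals. In one variable \eqref{der} says that $D_MF(a)\subseteq A+\oslash$, where $D_MF(a)$ is the neutrix-derivative of \cite[Def.~5.1]{TB}. Let $f$ be a representative of $F$. By \eqref{der}, two elements of $F(a)$ differ by at most $2|h|$ for all sufficiently small $|h|>M$, so $F(a)\subseteq f(a)+M$. Every function whose values near $a$ are contained in those of $f+M$ also has the $M$-derivative $A$ at $a$.

If $f$ has an $M$-derivative at all points of $X^\circ$, then
\begin{equation}\label{autocont}
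f(x+M)\subseteq f(x)+M\qquad(x\in X^\circ).
\end{equation}
Indeed, let $x'\in x+M$. Comparing both $f(x)$ and $f(x')$ with $f(x+h)$, we find a limited $C$ such that $|f(x)-f(x')|\leq C|h|$ for all sufficiently small $|h|>M$.

\subsection{A separation lemma}

We write $\deg(f,D,y)$ for the Brouwer degree of $f$ at $y$ on the interior of $D$. For its properties, including Borsuk's theorem and the product formula, see \cite[Ch.~1]{Dei}. For excision and the K\"unneth formula see \cite{Hat}. The following lemma does not involve neutrices.

\begin{lemma}\label{separation}
Let $K=B(c,R)$, let $f:K\to\R^n$ be continuous and let $0<\rho<r\leq R/5$. Let $U$ be a union of closed cubes of a grid, and $W=K\cap\partial U$. Assume that
\begin{enumerate}[(a)]
\item $f(B(c,2r))\cap f(\partial K)=\emptyset$ and $d=\deg(f,K,f(c))\neq0$;
\item $f(w)\neq f(u)$ whenever $w\in W$, $u\in K$ and $|w-u|>\rho$.
\end{enumerate}
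If $x,x'\in B(c,r)$ are at distance larger than $\rho$ from $W$ and $f(x)=f(x')$, then both or neither belong to $U$.
\end{lemma}
\begin{proof}
Let $L$ be the segment from $x$ to $x'$. We may assume that it meets $W$. Put $T=W\cup\partial K$ and $E=\{(w,v)\in T\times L:|w-v|>\rho\}$. By (a) and (b),
\[
\Phi(w,v)=f(w)-f(v),\qquad \Psi(w,v)=w-v
\]
are maps of pairs $(T\times L,E)\to(\R^n,\R^n\setminus\{0\})$. Let $\omega$ generate $H^n(\R^n,\R^n\setminus\{0\};\Z)$. We claim that
\begin{equation}\label{thom}
\Phi^*\omega=d\,\Psi^*\omega.
\end{equation}
Put $W_1=W\cap B(c,2r)$. The open set $E$ and the relative interior of $W_1\times L$ cover $T\times L$. By excision it suffices to prove \eqref{thom} on $W_1\times L$. Let $Q=B(0,3r)$ and $Q'=\{h\in Q:|h|>\rho\}$. On $W_1\times L$ the maps $\Phi$ and $\Psi$ factor through $(w,v)\mapsto(w,w-v)$, followed respectively by the maps
\[
\Gamma(w,h)=f(w)-f(w-h),\qquad \pi(w,h)=h
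\]
of the pair $(W_1\times Q,W_1\times Q')$. The cohomology of $(Q,Q')$ is $\Z$, concentrated in degree $n$. By the K\"unneth formula a class in $H^n(W_1\times Q,W_1\times Q')\cong H^0(W_1)$ is determined by its restrictions to the slices $\{w\}\times(Q,Q')$. On a slice $\pi$ has degree $1$. The map $\Gamma(w,\cdot)$ is $f$ composed with two point reflections, so it has degree $\deg(f,B(w,3r),f(w))$. This equals $\deg(f,K,f(w))$ by (b), and hence $d$ by (a). So $\Gamma^*\omega=d\,\pi^*\omega$, and \eqref{thom} follows.

Let $z$ be the boundary of the sum of the positively oriented $n$-dimensional boxes in which the cubes of $U$ meet $K$. It is a cycle in $T$, whose winding numbers about $x$ and $x'$ are $1_U(x)$ and $1_U(x')$. Since $T\times\{x,x'\}\subseteq E$, the product $z\times L$ is a relative cycle of $(T\times L,E)$. Up to sign, the value of $\Phi^*\omega$ on it is the difference of the winding numbers of $f(z)$ about $f(x')$ and $f(x)$, which is zero. In the same way the value of $\Psi^*\omega$ is $\pm(1_U(x')-1_U(x))$. Because $d\neq0$, the lemma follows from \eqref{thom}.
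\end{proof}

\section{The index at an external point}\label{secindex}

Until Section \ref{seclip} we need only the topological consequences of differentiability, and we allow a second neutrix $N$ in the target.

\begin{definition}
An internal continuous function $f:\R^n\to\R^n$ is \emph{$M\times N$-discrete} on $X$ if for every $x\in X^\circ$
\begin{enumerate}
\item[(C)] $f(x+M)\subseteq f(x)+N$;
\item[(D)] there exists $\delta>M$ such that $B(x,\delta)\subseteq X^\circ$ and $f(u)\notin f(x)+N$ whenever $M<|u-x|\leq\delta$.
\end{enumerate}
We call $\delta$ an \emph{isolating radius} at $x$, and $i(x)=\deg(f,B(x,\delta),f(x))$ the \emph{index} of $x$. The point $x$ is \emph{positive} if $i(x)>0$, and \emph{negative} if $i(x)<0$.
\end{definition}

By Lemma \ref{perm}, condition (C) amounts to the $M\times N$-inner continuity of \cite{TB}. By excision the index does not depend on $\delta$.

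\begin{lemma}\label{basic}
Let $f$ be $M\times N$-discrete on $X$, let $\delta$ be an isolating radius at $x$, and let $y\in f(x)+N$. Then $\deg(f,B(x,\delta),y)=i(x)$, and the index is constant on $x+M$. If $i(x)\neq0$, then $f(x+M)=f(x)+N$.
\end{lemma}
\begin{proof}
The segment from $f(x)$ to $y$ avoids $f(S(x,\delta))$, which gives the value of the degree. All solutions of $f(u)=y$ in $B(x,\delta)$ lie in $x+M$, and there is one if $i(x)\neq0$. If $x'\in x+M$, then $\delta/2$ is isolating at $x'$, and excision with $y=f(x')$ gives $i(x')=i(x)$.
\end{proof}

\begin{proposition}\label{regular}
Let $F:X\to\E^n$ have an internal representative, and a regular $M$-derivative $A_x$ at every $x\in X^\circ$. Then there is a function $f$, which is $M\times M$-discrete on $X$, such that $F(x)\subseteq f(x)+M$ and $i(x)=\operatorname{sign}\det A_x$ for all $x\in X^\circ$.
\end{proposition}
\begin{proof}
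Extend an internal representative $f_0$ by zero to $\R^n$, and fix a positive $m\in M$. Let $f$ be the multilinear interpolation of the values of $f_0$ on $m\Z^n$. It is internal and continuous. For $x\in X^\circ$ the value $f(x)$ is a convex combination of $2^n$ elements of $f_0(x+M)$, so it lies in $f_0(x)+M$ by \eqref{autocont}. Hence $f$ satisfies (C) and has the $M$-derivatives $A_x$. Since $A_x^{-1}$ is limited, we have $|f(x+h)-f(x)-A_xh|\leq\frac12|A_xh|$ and $|A_xh|>M$ for all sufficiently small $|h|>M$. This gives (D), and the linear homotopy gives the index.
\end{proof}

A fibre may meet an unlimited number of external points, and isolating radii cannot in general be chosen internally. So we cannot simply write the degree as a sum of indices. The following proposition is a sufficient substitute.

\begin{proposition}\label{witness}
Let $f$ be $M\times N$-discrete on $X$, let $D$ be a bounded internal open set with $\overline D\subseteq X^\circ$, and let $y\in\R^n$. Assume that every point of $Z=\overline D\cap f^{-1}(y)$ is at distance $>M$ from $\partial D$. If $\deg(f,D,y)\neq0$, then $Z$ contains a point whose index has the sign of $\deg(f,D,y)$.
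\end{proposition}
\begin{proof}
We may assume that the degree is positive. Let $\mathcal S$ consist of the pairs $(C,\rho)$ such that $C\subseteq Z$,
\[
0<\rho\leq\dist\big(C,(Z\setminus C)\cup\partial D\big),
\]
and $f$ has positive degree at $y$ on the open $\rho/2$-neighbourhood of $C$. Write $(C,\rho)\to(C',\rho')$ if $C'\subseteq C$ and $\diam C'\leq\rho$. The pair $(Z,\dist(Z,\partial D))$ is large by Lemma \ref{perm}(a).

Let $(C,\rho)$ be large. By (D), for every $x\in C$ there exists $r$ with $M<r\leq\rho/4$ such that no $u\in Z$ satisfies $r\leq|u-x|\leq2r$. By Lemma \ref{perm}(c) we may always take $r\geq\tau$, for a fixed $\tau>M$. Call two points of $C$ equivalent if they are joined by a finite chain in $C$ with steps shorter than $\tau$. Different classes are at distance at least $\tau$, so there are finitely many. The class of $x$ cannot leave $B(x,r)$, so its diameter is at most $\rho/2$. By additivity of the degree, some class $C'$ gives a large pair $(C',\tau)$ with $(C,\rho)\to(C',\tau)$ and $\tau\leq\rho/2$.

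Let $(C_j,\rho_j)_{j\leq J}$ be the chain given by Lemma \ref{descent}. Take $x\in C_J$, an isolating radius $\delta$ at $x$, and the corresponding $j$. Then $\diam C_{j+1}<\delta$, so $C_{j+1}\subseteq x+M$. The remaining points of $Z$, and those of $\partial D$, are at distance at least $\rho_{j+1}>M$ from $x$. By excision $i(x)$ equals the degree on the $\rho_{j+1}/2$-neighbourhood of $C_{j+1}$, which is positive.
\end{proof}

\section{The sign of the index}\label{secsign}

\begin{theorem}\label{sign}
Let $f$ be $M\times N$-discrete on $X$, with $i(x)\neq0$ for all $x\in X^\circ$. Then the index has constant sign on every ball contained in $X^\circ$.
\end{theorem}
\begin{proof}
Suppose not. By Lemma \ref{perm}(c) we may enlarge the ball to a ball $B_0\subseteq X^\circ$ such that $B_0^\circ$ contains points of both signs. We call a ball $B\subseteq B_0$ \emph{mixed} if $B^\circ$ contains points of both signs.

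\emph{Firstly, we approximate the set of positive points by internal sets.} For a ball $B$, let $\mu_+(B)$ be the supremum of the $r>0$ for which there is a ball $B(x,2r)\subseteq B$ such that
\[
f(u)\neq f(x)\ \text{ for } r\leq|u-x|\leq2r,\qquad \deg(f,B(x,2r),f(x))>0,
\]
with $\sup\emptyset=0$. Define $\mu_-(B)$ in the same way with negative degree, and put $\mu=\min(\mu_+,\mu_-)$. These functions are internal. By (D) and Proposition \ref{witness}, for $B\subseteq B_0$ we have $\mu_+(B)>M$ if and only if $B^\circ$ contains a positive point, and similarly for $\mu_-$. So $B$ is mixed if and only if $\mu(B)>M$.

For $\tau>M$, take a grid of side $\tau/2$, and let $U_\tau$ be the union of those closed cubes $Q$ for which $\mu_+(Q)\geq\mu_-(Q)$. If $Q\subseteq B_0$, the larger of these two numbers is $>M$, because the centre of $Q$ has non-zero index. So $Q$ contains a positive point if it is a cube of $U_\tau$, and a negative point otherwise. The cubes containing a point $w$ form a neighbourhood of $w$ within $B(w,\tau)^\circ$. Hence, whenever $B(w,\tau)\subseteq B_0$,
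\begin{equation}\label{colour}
B(w,\tau)\text{ is not mixed}\ \Rightarrow\ w\notin\partial U_\tau\ \text{ and }\ (w\in U_\tau\Leftrightarrow i(w)>0).
\end{equation}

\emph{Secondly, we find a mixed ball in which $f$ is nearly injective along the changes of sign.} Let $\mathcal S$ consist of the pairs $(B,\rho)$, with $B\subseteq B_0$ a ball and $0<\rho\leq\mu(B)$. Write $(B,\rho)\to(B',\rho')$ if $B'\subseteq B$, $\diam B'\leq\rho$, $\rho'\leq\rho/2$, and for every $u\in B'$ there is $u'\in B$ with $f(u')=f(u)$ and $|u-u'|\geq\rho'$. The pair $(B_0,\mu(B_0))$ is large.

Suppose that every large pair has a large successor, and let $(B_j,\rho_j)_{j\leq J}$ be given by Lemma \ref{descent}. Take $u\in B_J$, an isolating radius $\delta$ at $u$, and the corresponding $j$. As $u\in B_{j+2}$, there is $u'\in B_{j+1}$ with $f(u')=f(u)$ and
\[
M<\rho_{j+2}\leq|u-u'|\leq\rho_j<\delta.
\]
This contradicts (D). So there is a large pair $(B,\rho_*)$ without a large successor, which we fix from now on. The ball $B$ is mixed.

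We claim that for every $\rho>M$ there exists $\tau$ with $M<\tau\leq\rho$ such that, whenever $B(w,\rho)\cup B(w',\rho)\subseteq B$,
\begin{equation}\label{inj}
B(w,\tau)\text{ is mixed and }f(w)=f(w')\ \Rightarrow\ |w-w'|\leq\rho.
\end{equation}
If $w,w'\in B$ and $f(w)=f(w')$, the inclusion $f(B(w,\tau))\subseteq f(B(w',\rho/4))$ holds for all positive $\tau\in M$, by Lemma \ref{basic}. By Lemma \ref{perm}(b) and (c), it holds for all such $w,w'$ with one and the same $\tau>M$. We may take $\tau\leq\min(\rho/4,\rho_*/2)$. If \eqref{inj} failed, the ball $B'=B(w,\tau)$ and the number $\rho'=\min(\rho/2,\rho_*/2,\mu(B'))$ would form a large successor of $(B,\rho_*)$. This proves the claim.

\emph{Thirdly, we find two points of opposite signs with the same image.} Let $p,q\in B^\circ$ have opposite signs, and let $\lambda>M$ be such that $B(c,2\lambda)\subseteq B$ for all $c$ on the segment $[p,q]$. For every such $c$ there are $s,r,R$ with $M<s\leq r\leq R/5$ and $R\leq\lambda$, such that
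\begin{enumerate}[(i)]
\item $f(B(c,2r))\cap f(S(c,R))=\emptyset$ and $d=\deg(f,B(c,R),f(c))\neq0$;
\item if $u\in B(c,s)$, $u'\in B(c,R)$ and $f(u)=f(u')$, then $u'\in B(c,r)$.
\end{enumerate}
Indeed, let $R\leq\lambda$ be isolating at $c$. Then (i) holds for all positive $r\in M$, hence for all sufficiently small $r>M$. Given such an $r$, property (ii) holds for all positive $s\in M$, hence for all sufficiently small $s>M$. By Lemma \ref{perm}(c) we may use the same $s>M$ for all $c$.

By \eqref{colour}, some ball $B(c,s)$ with $c\in[p,q]$ is mixed, for otherwise the segment would pass from $U_s$ to its complement without meeting $\partial U_s$. Fix this $c$, with its $r,R,d$, and choose $x\in B(c,s)$ with sign opposite to that of $d$. By (i) we have $\deg(f,B(c,R),f(x))=d$. By (ii) and Proposition \ref{witness} there exists $x'\in B(c,r)$ with $f(x')=f(x)$ and with the sign of $d$. By Lemma \ref{basic} we have $|x-x'|>M$.

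\emph{Finally, we separate $x$ from $x'$.} Note that $B(w,\lambda)\subseteq B$ for all $w\in B(c,R)$. Applying \eqref{inj} with $\min(\lambda,|x-x'|/2)$ in the role of $\rho$, we find $\tau_1$ with $M<\tau_1\leq\lambda$ such that neither $B(x,\tau_1)$ nor $B(x',\tau_1)$ is mixed. Now put $\rho=\frac12\min(\tau_1,r)$, take $\tau\leq\rho$ as in \eqref{inj}, and let $U=U_\tau$.

If $w$ is within distance $\rho$ of $x$ or $x'$, then $B(w,\tau)$ is not mixed. So by \eqref{colour} the points $x,x'$ are at distance larger than $\rho$ from $\partial U$, and exactly one of them lies in $U$. If $w\in B(c,R)\cap\partial U$, then $B(w,\tau)$ is mixed by \eqref{colour}. So by \eqref{inj} we have $f(w)\neq f(u)$ for all $u\in B(c,R)$ with $|w-u|>\rho$. Together with (i) this contradicts Lemma \ref{separation}.
\end{proof}

\section{Inversion modulo a neutrix}\label{secinv}

Since indices cannot cancel, the degree bounds the number of external points in a fibre.

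\begin{proposition}\label{count}
Let $f$ be as in Theorem \ref{sign}, let $K\subseteq X^\circ$ be a ball and let $y\in\R^n$. Assume that every point of $Z=K\cap f^{-1}(y)$ is at distance $>M$ from $\partial K$, and that $d=\deg(f,K,y)$ is limited. Then $Z$ meets at most $|d|$ external points $x+M$.
\end{proposition}
\begin{proof}
By Theorem \ref{sign} we may assume that all points of $K$ are positive. Suppose that $x_1,\dots,x_k\in Z$ are at mutual distances $>M$, where $k=|d|+1$. Choose $r>M$ such that $2r$ is isolating at every $x_j$, and the balls $B(x_j,2r)$ are disjoint and contained in $K$. Let $D$ be the interior of $K$ with the balls $B(x_j,r)$ removed. Then $\deg(f,D,y)=d-\sum_j i(x_j)<0$, and the points of $Z\cap\overline D$ are at distance $>M$ from $\partial D$. By Proposition \ref{witness} there is a negative point in $K$, a contradiction.
\end{proof}

\begin{theorem}\label{topinv}
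Let $f$ be $M\times N$-discrete on $X$, with $i(x)\neq0$ for all $x\in X^\circ$.
\begin{enumerate}[(a)]
\item Let $a\in X^\circ$ and $i(a)=\pm1$. Then there are balls $K=B(a,\delta)\subseteq X^\circ$ and $V=B(f(a),\sigma)$, with $\delta>M$ and $\sigma>N$, and an internal function $g:V\to K$, such that $f\circ g$ is the identity and
\begin{equation}\label{equiv}
f(x)\in y+N\ \Leftrightarrow\ x\in g(y)+M\qquad(x\in K,\ y\in V).
\end{equation}
\item If $X=\R^n$ and all indices are $\pm1$, the same holds with $K=V=\R^n$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\delta$ be isolating at $a$, and let $2\sigma$ be the minimum of $|f(u)-f(a)|$ for $\delta/2\leq|u-a|\leq\delta$. Then $\sigma>N$. Let $y\in V$. All $x\in K$ with $f(x)\in y+N$ lie in $B(a,\delta/2)$, and $\deg(f,K,y)=\pm1$. So $K\cap f^{-1}(y)$ is non-empty, and we choose $g(y)$ in it, internally. By Proposition \ref{count} this set is contained in $g(y)+M$. If $x\in K$ and $f(x)\in y+N$, it meets $x+M$ by Lemma \ref{basic}, so $x\in g(y)+M$. The converse implication is (C).

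(b) For every $x$ there exists $r>M$ such that $f(u)\neq f(x)$ for $r\leq|u-x|\leq2r$ and $\deg(f,B(x,2r),f(x))=\pm1$. By Lemma \ref{perm}(c) and Proposition \ref{count} there is $\rho>M$ such that
\[
f(x)=f(x')\ \text{ and }\ |x-x'|\leq\rho\ \Rightarrow\ x'\in x+M.
\]
Hence $|x-x'|\leq\rho$ is an internal equivalence relation on each fibre $f^{-1}(y)$, with classes of diameter at most $\rho/8$. Let $E_y$ be the set of these classes. By Lemma \ref{basic}, and Lemma \ref{perm}(b) and (c) applied to $N$, there is $\sigma>N$ such that $B(f(x),\sigma)\subseteq f(B(x,\rho/8))$ for all $x$.

So for $|y-y'|\leq\sigma$ and $C\in E_y$ there is a class $T_{y'y}C\in E_{y'}$ with a point within $\rho/8$ of a point of $C$. It is unique, for two such classes have points at distance at most $3\rho/8$. If $y,y',y''$ are at mutual distances at most $\sigma$, the classes $T_{y''y'}T_{y'y}C$ and $T_{y''y}C$ have points at distance at most $5\rho/8$, so they coincide. Therefore the disjoint union $E$ of the sets $E_y$ is a covering space of $\R^n$, with the local sections $y'\mapsto T_{y'y}C$. The map which sends $x$ to its class in $E_{f(x)}$ is continuous from $\R^n$ onto $E$. So $E$ is connected, and since $\R^n$ is simply connected, every $E_y$ has exactly one element. We conclude as in (a).
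\end{proof}

The conditions on the index are also necessary.

\begin{proposition}\label{necessary}
Let $f:\R^n\to\R^n$ be internal and continuous, and assume that $f(x')\in f(x)+N\Leftrightarrow x'\in x+M$ for all $x,x'\in X^\circ$. Then $f$ is $M\times N$-discrete on $X$ and all indices are $\pm1$.
\end{proposition}
\begin{proof}
Conditions (C) and (D) are clear. Let $\delta$ be isolating at $a$. The homotopy
\[
f\Big(a+\frac{h}{1+t}\Big)-f\Big(a-\frac{th}{1+t}\Big),\qquad 0\leq t\leq1,
\]
has no zero with $|h|=\delta$ and ends in an odd map. By Borsuk's theorem $i(a)\neq0$. Hence $f$ has an internal right inverse $g_0:B(f(a),2\sigma)\to B(a,\delta)$ for some $\sigma>N$, and $g_0(y')\in g_0(y)+M$ whenever $y'\in y+N$. Interpolating as in Proposition \ref{regular}, we obtain an internal continuous $g$ with $g(y)\in g_0(y)+M$ on $V=B(f(a),\sigma)$. Choose $r$ with $M<r\leq\delta$ and $f(B(a,r))\subseteq V$. Then $g(f(x))\in x+M$ on $B(a,r)$, so $\deg(g\circ f,B(a,r),a)=1$. The set $V\cap g^{-1}(a)$ lies in $f(a)+N$, hence in the component of $f(a)$ in $\R^n\setminus f(S(a,r))$. By the product formula $i(a)$ divides $1$.
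\end{proof}

\section{Lipschitz estimates}\label{seclip}

\begin{definition}
A function $f$ is \emph{$M$-Lipschitz} on $K$ if there is a standard $L$ such that $|f(x)-f(x')|\leq L|x-x'|$ for all $x,x'\in K$ with $|x-x'|>M$. The neutrix $M$ is \emph{sequential} if $M=\bigcap_{st(k)}[-\delta_k,\delta_k]$ for some internal sequence $(\delta_k)$.
\end{definition}

The neutrices $\oslash$ and $\bigcap_{st(k)}[-\eps^k,\eps^k]$, with $\eps$ a positive infinitesimal, are sequential. Galaxies such as $\Lim$ and $\eps\Lim$ are not, because no external set is both a halo and a galaxy \cite{vdB}.

\begin{proposition}\label{lip}
Let $f$ be internal, with an $M$-derivative at every point of $X^\circ$, and let $K\subseteq X^\circ$ be internal and convex. If $M$ is not sequential, then $f$ is $M$-Lipschitz on $K$.
\end{proposition}
\begin{proof}
Let $x,x'\in K$ with $|x-x'|>M$. We show first that $q=|f(x)-f(x')|/|x-x'|$ is limited. Repeated bisection gives an internal nested sequence of segments of lengths $l_j=2^{-j}|x-x'|$, on each of which the corresponding quotient is at least $q$. Let $u$ be their common point, let $A$ be an $M$-derivative at $u$, and let $\delta$ correspond to $\eps=1$ in \eqref{der}. For the first $j$ with $l_j<\delta$ we have $l_j>M$. By \eqref{der} or \eqref{autocont}, both endpoints $e$ of this segment satisfy $|f(e)-f(u)|\leq(\|A\|+1)l_j$. So $q\leq2(\|A\|+1)$.

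Fix $c>M$. Let $\delta_k$ be the supremum of $\min(c,|x-x'|)$ over all $x,x'\in K$ with $|f(x)-f(x')|>k|x-x'|$, where $\sup\emptyset=0$. By the above and Lemma \ref{perm}(a), we have $\delta_k\in M$ for all unlimited $k$. So for every $t>M$ the internal set $\{k:\delta_k<t\}$ has a standard element. If $\delta_k>M$ for all standard $k$, it follows that $M$ is sequential. Hence $\delta_k\in M$ for some standard $k$, and we take $L=k$.
\end{proof}

\begin{example}\label{notlip}
Let $M=\bigcap_{st(k)}[-\delta_k,\delta_k]$ be sequential. We may assume that all $\delta_k$ are positive, and, replacing $\delta_k$ by $8^{-k}\min_{j\leq k}\delta_j$, that $\delta_{k+1}\leq\delta_k/8$. Fix an unlimited integer $\nu$. The intervals $I_k=B(\delta_k,\delta_k/k)$, $2\leq k\leq\nu$, are disjoint. Let $\psi:\R\to\R$ be continuous, equal to $1$ outside these intervals, equal to $1/k$ at $\delta_k$, and affine on both halves of $I_k$. Put $f(x)=\int_0^x\psi(t)\,dt$.

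Let $x\in M$, let $l$ be standard, and let $M<|h|<\delta_l/4$. An interval $I_k$ which meets the segment from $x$ to $x+h$ satisfies $\delta_k\leq4|h|$, hence $k>l$. These intervals have total length at most $10|h|/l$. So $f$ has the $M$-derivative $1$ at $x$. If $x\notin M$, there is a standard $l$ such that $B(x,|x|/2)$ meets no $I_k$ with $k>l$. On this ball $\psi\geq1/l$, and $\psi$ has Lipschitz constant at most $l/\delta_l$. Since $\delta_l>M$, the number $\psi(x)$ is a regular $M$-derivative at $x$.

Thus $f$ has a regular $M$-derivative everywhere. For standard $k\geq2$ its inverse has the $M$-derivative $k$ at $f(\delta_k)\in[0,\delta_k]$. So the inverse is not $M$-Lipschitz on any $B(0,\sigma)$ with $\sigma>M$. The map $(f(x_1),x_2,\dots,x_n)$ has the same properties in $\R^n$.
\end{example}

\section{Inverse and implicit functions}\label{secmain}

\begin{theorem}[Main Theorem]\label{main}
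Let $F:X\to\E^n$ be a flexible function with an internal representative. Assume that $F$ has a regular $M$-derivative $A_x$ at every $x\in X^\circ$. Then $\det A_x$ has constant sign on every ball contained in $X^\circ$, and the following hold.
\begin{enumerate}[(a)]
\item Let $a\in X^\circ$ and $b\in F(a)$. There are balls $K=B(a,\delta)\subseteq X^\circ$ and $V=B(b,\sigma)$, with $\delta,\sigma>M$, and an internal function $g:V\to K$, such that the flexible function $G=g+M$ satisfies
\[
F(x)\subseteq y+M\ \Leftrightarrow\ x\in G(y)\qquad(x\in K,\ y\in V).
\]
At every $y\in V^\circ$ the function $G$ has the $M$-derivative $A_{g(y)}^{-1}$.
\item If $X=\R^n$, then (a) holds with $K=V=\R^n$.
\item If $M$ is not sequential, then $G$ is $M$-Lipschitz on every internal convex subset of $V^\circ$. If $M$ is sequential, there is for every $n$ an $F$ as in (b) whose inverse is not $M$-Lipschitz on any $B(0,\sigma)$ with $\sigma>M$.
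\end{enumerate}
\end{theorem}
\begin{proof}
Let $f$ be given by Proposition \ref{regular}. Then $F(x)\subseteq y+M$ if and only if $f(x)\in y+M$. The assertion on the sign is Theorem \ref{sign}. The sets $K,V$ and the function $g$ in (a) and (b) are given by Theorem \ref{topinv} with $N=M$; in (a) we halve the radius of $V$ in order to centre it at $b\in f(a)+M$.

Let $y\in V^\circ$, $x=g(y)$ and $A=A_x$. For an increment $v$ put $h=g(y+v)-x$, so that $f(x+h)-f(x)=v$. By \eqref{equiv} we have $|h|\in M$ if and only if $|v|\in M$. Let $\eps>0$ be standard with $\eps\|A^{-1}\|\leq1/2$. By Lemma \ref{perm}(b), for all sufficiently small $|v|>M$ the increment $h$ lies in the range where \eqref{der} holds. Then $|h-A^{-1}v|\leq\eps\|A^{-1}\|\,|h|$. It follows that $|h|\leq2\|A^{-1}\|\,|v|$, and
\[
|g(y+v)-g(y)-A^{-1}v|\leq2\eps\|A^{-1}\|^2|v|.
\]
So $A^{-1}$ is an $M$-derivative of $g$, and hence of $G$, at $y$. Part (c) now follows from Proposition \ref{lip} applied to $g$, and from Example \ref{notlip}.
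\end{proof}

As in \cite{TB}, the two variables of the Implicit Function Theorem may carry different neutrices. The hypotheses are insensitive to internal changes of the function within $N$, so the equation can only be solved modulo $N$.

\begin{theorem}\label{implicit}
Let $P=B(a,R_1)\subseteq\R^k$ and $Y=B(b,R_2)\subseteq\R^n$, with $R_1>M$ and $R_2>N$. Let $H:P\times Y\to\R^n$ be internal, with $|H(a,b)|\in N$. Assume that
\begin{enumerate}[(a)]
\item $H(x,y)\in H(a,y)+N$ for all $x\in a+M$ and $y\in Y$;
\item for every $x\in P$, the function $H(x,\cdot)$ has a regular $N$-derivative at every $N$-interior point of $Y$.
\end{enumerate}
Then there exist $\delta>M$, $r>N$ and an internal $\varphi:B(a,\delta)\to B(b,r)$ such that $\varphi(a+M)\subseteq b+N$ and
\[
|H(x,y)|\in N\ \Leftrightarrow\ y\in\varphi(x)+N\qquad(x\in B(a,\delta),\ y\in B(b,r)).
\]
If $M=N$ and $H$ has an $M$-derivative $(A_1\ A_2)$ at $(a,b)$, then $-A_2^{-1}A_1$ is an $M$-derivative of $\varphi$ at $a$.
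\end{theorem}
\begin{proof}
We interpolate in $y$ as in Proposition \ref{regular}, on a grid which does not depend on $x$. This changes $H$ only within $N$ at the $N$-interior points of $Y$, and makes every $H(x,\cdot)$ an $N\times N$-discrete function with indices $\pm1$. Let $r$ be isolating for $H(a,\cdot)$ at $b$, and let $2\sigma>N$ be the minimum of $|H(a,y)|$ for $r/2\leq|y-b|\leq r$. By (a) and Lemma \ref{perm}(b) there is $\delta>M$ such that $|H(x,y)-H(a,y)|\leq\sigma$ on $B(a,\delta)\times B(b,r)$. So for $x\in B(a,\delta)$ we have $\deg(H(x,\cdot),B(b,r),0)=\pm1$, and all $y\in B(b,r)$ with $|H(x,y)|\in N$ lie in $B(b,r/2)$. Choose internally a zero $\varphi(x)$ of $H(x,\cdot)$ in $B(b,r)$. The equivalence follows from Proposition \ref{count} and Lemma \ref{basic}, as in Theorem \ref{topinv}(a). Taking $y=b$ in it gives $\varphi(a+M)\subseteq b+N$.

For the last assertion, note that $A_2$ is regular by (b). Put $v=\varphi(a+h)-b$, and let $\eps>0$ be standard. By Lemma \ref{perm}(b) and \eqref{der}, we have $|A_1h+A_2v|\leq2\eps\max(|h|,|v|)$ for all sufficiently small $|h|>M$. If $4\eps\|A_2^{-1}\|\leq1$, this gives $|v|\leq C|h|$ with $C=1+2\|A_2^{-1}A_1\|$. Hence $|v+A_2^{-1}A_1h|\leq2\eps C\|A_2^{-1}\|\,|h|$, which suffices because $\varphi(a)\in b+M$.
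\end{proof}

Let $f$ be a standard map with an invertible ordinary derivative at every point of an open set, and let $X$ be a standard ball in this set. At a $\oslash$-interior point $x$ of $X$, the ordinary derivative at the shadow of $x$ is a regular $\oslash$-derivative. So the Main Theorem for $M=\oslash$ and Transfer give back the local inversion theorem of \cite{Cer,SR}.

We turn to the classical meaning of the case $M=\Lim$. A Lipschitz map $f:\R^n\to\R^n$ is a \emph{quasi-isometry} if for some $C$ its image is $C$-dense and
\begin{equation}\label{lower}
|x-x'|\leq C\big(|f(x)-f(x')|+1\big)\qquad(x,x'\in\R^n).
\end{equation}
Put $f_a(h)=f(a+h)-f(a)$, and let $\mathcal H(f)$ be the closure of $\{f_a:a\in\R^n\}$ under locally uniform convergence. It is compact by the Arzel\`a--Ascoli theorem. A map $\ell\in\mathcal H(f)$ is \emph{proper} if $|\ell(h)|\to\infty$ as $|h|\to\infty$. Its \emph{degree} is then $\deg(\ell,B(0,r),0)$ for large $r$.

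\begin{corollary}\label{qi}
A Lipschitz map $f:\R^n\to\R^n$ is a quasi-isometry if and only if every $\ell\in\mathcal H(f)$ is proper with non-zero degree, and $f$ has degree $\pm1$. In particular $f$ is a quasi-isometry if for every $\ell\in\mathcal H(f)$ there is an invertible matrix $A_\ell$ such that $\ell(h)=A_\ell h+o(|h|)$ as $|h|\to\infty$.
\end{corollary}
\begin{proof}
By Transfer we may assume that $n$ and $f$ are standard. We take $X=\R^n$ and $M=N=\Lim$, so that (C) holds.

Assume the conditions on $\mathcal H(f)$, and let $a\in\R^n$. By compactness there is a standard $\ell\in\mathcal H(f)$ with $f_a(h)\simeq\ell(h)$ for all limited $h$. By Lemma \ref{perm}(b) we have $|f_a-\ell|\leq1$ on $B(0,\delta)$ for some unlimited $\delta$. Since $\ell$ is standard and proper, $\ell(h)$ is unlimited for all unlimited $h$. So $\delta$ is isolating at $a$, and $i(a)$ is the degree of $\ell$. Thus all indices are non-zero and $i(0)=\pm1$. Let $K,V$ be given by Theorem \ref{topinv}(a) at $0$. If $x,x'\in K$, $f(x)\in V$ and $|f(x)-f(x')|\leq1$, then $|x-x'|$ is limited by \eqref{equiv}. By Lemma \ref{perm}(a) these distances have a standard bound $C$. The balls $K$ and $V$ contain all standard points, so by Transfer $|f(x)-f(x')|\leq1$ implies $|x-x'|\leq C$ for all $x,x'$. Also $f$ is onto, having non-zero degree. Dividing the segment from $f(x)$ to $f(x')$ into steps of length at most $1$ and taking preimages, we obtain \eqref{lower}.

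Conversely, \eqref{lower} holds with a standard $C$ if $f$ is a quasi-isometry, and it passes to every $\ell\in\mathcal H(f)$. So $\ell$ is proper. If $\ell$ is standard, its degree is its index at $0$, which is $\pm1$ by Proposition \ref{necessary}. By Transfer this holds for all $\ell\in\mathcal H(f)$.
\end{proof}

\begin{examples}
\begin{enumerate}[(a)]
\item The hypotheses of the Main Theorem do not make the derivative continuous, even imprecisely. Let $M=\Lim$, identify $\R^2$ with $\mathbb C$ and let $\|\cdot\|$ be the modulus. Let $\theta$ be a standard smooth function, equal to $\pi$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
\[
f(z)=4^k+(z-4^k)\exp\big(\sqrt{-1}\,\theta(\|z-4^k\|/k)\big)\qquad\text{if }\|z-4^k\|\leq k,\ k\geq1,
\]
and $f(z)=z$ elsewhere. Since $f(z)-z=O(\log\|z\|)$, the identity matrix $I$ is an $M$-derivative at every limited point. Around an unlimited point there is a ball of unlimited radius on which the second derivatives have an infinitesimal bound. At such a point the ordinary derivative, which is limited and has determinant $1$, is a regular $M$-derivative. It equals $-I$ at $4^k$. So both $I$ and $-I$ occur as $M$-derivatives in every ball $B(0,\delta)$ with $\delta>M$.

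\item No external point may be excepted. The map $x\mapsto|x|$ of $\R$ and the map $z\mapsto z^2/\|z\|$ of $\mathbb C$, extended by $0$ at $0$, have regular $M$-derivatives outside $0+M$. They are not invertible modulo $M$ near $0$, where their indices are $0$ and $2$ respectively.

\item An internal representative is needed. Let $M=\eps\Lim$, with $\eps$ a positive infinitesimal. Put $F(x)=x+M$ if $x$ is negative or infinitesimal, and $F(x)=-x+M$ otherwise. Then $F$ has the $M$-derivative $1$ or $-1$ at every point, both signs occur, and $F(-1)=F(1)$.

\item In Corollary \ref{qi} it is not enough that the limit maps are proper. Let $f:\R\to\R$ be continuous, with slope $-1$ on the intervals $[4^k,4^k+k]$ and slope $1$ elsewhere. It has degree $1$, and $\mathcal H(f)$ consists of translates of $f$, $\pm x$ and $\pm|x|$, which are all proper. However $f(4^k-k)=f(4^k+k)$ for all $k\geq1$, so $f$ is not a quasi-isometry.
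\end{enumerate}
\end{examples}

\begin{thebibliography}{99}

\bibitem{AT} Almeida~R, Torres~DFM. Relaxed optimality conditions for mu-differentiable functions. arXiv:0806.3545; 2008.

\bibitem{Beh} Behrens~M. A local inverse function theorem. In: Victoria Symposium on Nonstandard Analysis. Springer Lecture Notes in Mathematics 369; 1974.

\bibitem{Cer} \v{C}ernavskii~AV. Finite-to-one open mappings of manifolds (Russian). Matematicheskii Sbornik. 1964;65(107):357-369. Addendum: 1965;66(108):471-472.

\bibitem{Dei} Deimling~K. Nonlinear functional analysis. Springer; 1985.

\bibitem{DB} Dinis~B, van den Berg~IP. Neutrices and External Numbers. A flexible number system. London: Taylor and Francis; 2019.

\bibitem{FKMS} Furstenberg~H, Keynes~HB, Markley~NG, Sears~M. Topological properties of $\R^n$ suspensions and growth properties of $\Z^n$ cocycles. Proceedings of the London Mathematical Society. 1993;66:431-448.

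\bibitem{GK} Giordano~P, Kunzinger~M. Inverse function theorems for generalized smooth functions. arXiv:1602.00013; 2016.

\bibitem{Hat} Hatcher~A. Algebraic topology. Cambridge University Press; 2002.

\bibitem{KMS} Keynes~HB, Markley~NG, Sears~M. On close to linear cocycles. Proceedings of the American Mathematical Society. 1996;124:1923-1931.

\bibitem{LS} Lindner~M, Seidel~M. An affirmative answer to a core issue on limit operators. Journal of Functional Analysis. 2014;267:901-917.

\bibitem{MM} Madden~KM, Markley~NG. Non-singular cocycles and piecewise linear time changes. Acta Mathematica Universitatis Comenianae. 1997;66(1):1-20.

\bibitem{McG} McGaffey~T. Magnification spaces: a nonstandard approach to inverse mapping theorems. arXiv:1207.4834; 2012.

\bibitem{Nel} Nelson~E. Internal set theory: a new approach to nonstandard analysis. Bulletin of the American Mathematical Society. 1977;83(6):1165-1198.

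\bibitem{SR} Saint Raymond~J. Local inversion for differentiable functions and the Darboux property. Mathematika. 2002;49:141-158.

\bibitem{Tao} Tao~T. The inverse function theorem for everywhere differentiable maps. Blog post, What's new; 12 September 2011.

\bibitem{TB} Tran~VN, van den Berg~IP. On non-linear optimization with a perturbed objective function. arXiv preprint; June 2021.

\bibitem{Vai} V\"ais\"al\"a~J. Discrete open mappings on manifolds. Annales Academiae Scientiarum Fennicae, Series A I. 1966;392.

\bibitem{vdB} Van den Berg~IP. Nonstandard Asymptotic Analysis. Springer Lecture Notes in Mathematics 1249; 1987.

\end{thebibliography}
\end{document}
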